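# Exact Global Distributionally Robust Equilibria in First-Price Auctions: From Homogeneous to Heterogeneous Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Si, Gultekin, Blanchet and Flores introduced the global distributionally robust Nash equilibrium (GDRNE) of a first-price auction. For identical bidders and an $L^p$ uncertainty set of radius $\delta\to0$, they derived a first-order approximation of it, and they left the heterogeneous problem open, even in approximate form. We solve that problem exactly for small radii. Bidders may differ in their value distributions, radii and exponents, provided that none is dominant at the reserve price. If all exponents lie in $(1,2]$, a GDRNE exists, is unique, and solves an explicit boundary value problem. We compute its first-order term, in closed form when all bidders face the same estimated competition. The threshold $2$ is sharp: above it a GDRNE can fail to exist at every small radius, although our policies remain an equilibrium up to $o(\delta^3)$.

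## 1. Introduction

This paper studies how different bidders behave in a first-price auction when each has an imperfect estimate of her competition.

The setting comes from Si, Gultekin, Blanchet and Flores [14]. An advertising platform estimates its rivals' values on a second-price exchange and reuses the estimates on a first-price exchange. To guard against error, it maximizes its average profit under the least favorable distribution near the estimate. The adversary must choose one distribution for all of the platform's values. A GDRNE is a profile of mutual best responses under this criterion.

The main result on this concept, [14, Theorem 2], is an expansion $b_0+\delta b_1+o(\delta)$ for identical bidders. It leaves three questions. First, its proof shows that a best response to the candidate lies within $o(\delta)$ of the candidate, which gives neither existence nor uniqueness at a positive radius. Second, the proof replaces the worst-case profit by a Hölder bound, which is attained only when the extremal function is a distribution function. Third, bidders in practice differ, and [14, Section 6] poses the heterogeneous case as an open problem.

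Our first contribution, Theorem 1, answers all three questions for exponents $p\le2$. It proves existence and uniqueness of an exact GDRNE in a finite asymmetric auction, for the true worst-case profit. Our second contribution, Theorem 2, is the heterogeneous expansion. It contains the formula of [14] as a special case and shows that using that formula bidder by bidder is wrong at order $\delta$. Finally, Theorem 3 shows that exact existence does not extend to $p>2$.

Section 2 gives the model and Section 3 the results. Section 4 discusses related work, Section 5 computes an example, and Section 6 concludes. Full proofs are in Appendix A.

## 2. Preliminaries and Assumptions

There are $n=N+1$ bidders and a reserve price $r$. Values are at most $\bar u>r$, and bidders with values below $r$ do not enter. Unless limits are shown, integrals and norms are over $I=[r,\bar u]$ with Lebesgue measure.

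The rivals of bidder $j$ estimate her value distribution to be $F_j$, and the estimated values are independent. Bidder $j$ knows her own value density $f_j$, which may or may not equal $F_j'$. She has an exponent $p_j\in(1,\infty)$ with conjugate $q_j$, and a radius $\delta_j=d_j\delta$ with $d_j\in(0,1]$.

**Assumption 1.** *On $I$, each $F_j$ and $f_j$ is continuously differentiable, $F_j$, $F_j'$ and $f_j$ are positive, and $F_j(\bar u)=1$.*

**Assumption 2.** *With $\rho_j=F_j'/F_j$, we have $\rho_i(r)<\sum_{j\ne i}\rho_j(r)$ for every $i$.*

Assumption 1 is the regularity used in [14], together with positivity of $f_j$. Assumption 2 says that, given that the highest estimated value equals $r$, each bidder holds it with probability below one half. It restricts the distributions at a single point and implies $n\geq 3$.

A *policy* is a continuous, strictly increasing map $a:I\to[r,\infty)$. A *profile* is a tuple of policies $b=(b_1,\dots,b_n)$ with $b_j(u)\le u$. Let $\beta_j=b_j(\bar u)$, and let $\varphi_j$ be the inverse of $b_j$, set equal to $\bar u$ above $\beta_j$. Bidder $i$'s estimated probability of winning with the bid $s$ is
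$$H_i(s)=\prod_{j\ne i}F_j(\varphi_j(s)),\qquad\text{and}\qquad h_i:=H_i(r)=\prod_{j\neq i}F_j(r)>0 .$$

The adversary replaces $H_i$ by any distribution function $\tilde H$. We measure the change by the distance in [14, eq. (3)], namely $\|\tilde H\circ a-H_i\circ a\|_{p_i}$, where $a$ is the bidder's policy. We take this integral over $I$, where policies are defined. Up to null sets, $\tilde H\circ a$ ranges over the set $\mathcal K$ of nondecreasing functions $I\to[0,1]$. The worst-case profit is therefore
$$R_i(a)=\min\Big\{\int w_i^a\,x:\ x\in\mathcal K,\ \|x-H_i\circ a\|_{p_i}\le\delta_i\Big\},\qquad w_i^a(u)=(u-a(u))f_i(u).\tag{1}$$
The minimum is attained by Helly's selection theorem.

**Definition 1.** *A profile $b$ is a GDRNE if $R_i(b_i)\ge R_i(a)$ for every bidder $i$ and every policy $a$.*

**Remark 1.** The homogeneous model of [14] has an estimated distribution $\hat F_V$ of the highest competing value and an own-value density $f_U$. Take any $N\ge2$, and put $F_j=\hat F_V^{1/N}$, $f_j=f_U$, $p_j=p$ and $d_j=1$. Assumption 2 then holds, and the symmetric GDRNE of Definition 1 are those of [14, Definition 2].

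For a profile $b$ we use the following functions of the value $u$ and of the bid $s$:
$$m_i=u-b_i(u),\qquad w_i=m_if_i,\qquad X_i=H_i\circ b_i,$$
$$\xi_i=\log\frac{F_i(\varphi_i(s))}{F_i(r)},\qquad \Xi=\sum_j\xi_j,\qquad Z_i=\Xi-\xi_i=\log\frac{H_i}{h_i}.$$
In an equation in $s$, a function of bidder $i$'s value is evaluated at $\varphi_i(s)$. Dots denote derivatives in $s$, and primes denote derivatives in $u$.

## 3. Robust Equilibria with Heterogeneous Bidders

### 3.1. Existence and Uniqueness

Let $E_i(w)=w^{q_i-1}$ if $p_i\le2$, and $E_i(w)=\min\{w^{q_i-1},\delta^{q_i-2}w\}$ if $p_i>2$. For $\lambda\in[0,\infty)^n$, consider the system
$$(\varphi_i-s)\dot H_i=H_i-\lambda_iE_i\big((\varphi_i-s)f_i(\varphi_i)\big)\ \text{ on }(r,\beta],\qquad\varphi_i(r)=r,\quad\varphi_i(\beta)=\bar u .\tag{2}$$
A *solution* is a profile with a common top bid $\beta$ whose inverses are $C^1$ on $(r,\beta]$ and satisfy $\varphi_i(s)>s$ and (2) there. The parameters are determined by
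$$\lambda_i=\delta_i\|w_i\|_{q_i}^{1-q_i}.\tag{3}$$
Put $\pi_i=\frac{h_i}2\int(u-r)f_i$. By Hölder's inequality we can fix $\Lambda$ so that, for every $i$, $\|v\|_{q_i}^{1-q_i}\le\Lambda$ whenever $\int v\ge\pi_i$.

**Theorem 1.** *Under Assumptions 1 and 2 there are $\delta_0,c,C>0$ such that the following hold for $0<\delta\le\delta_0$.*

1. *System (2)–(3) has exactly one solution $b^\delta$ with $\lambda\in[0,\Lambda\delta]^n$.*
2. *If the rivals of bidder $i$ follow $b^\delta$, then every policy $a$ satisfies*
$$R_i(a)\le R_i(b_i^\delta)-c\,\|\min(a,\bar u)-b_i^\delta\|_2^2+\varepsilon_i,$$
*where $\varepsilon_i=0$ if $p_i\le2$, and $\varepsilon_i=C\delta^{q_i+2}=o(\delta^3)$ if $p_i>2$.*
3. *If $p_i\le2$ for all $i$, then $b^\delta$ is a GDRNE, and there is no other.*

*Sketch of Proof.* For fixed $\lambda$ we solve (2) backward from the top bid. Assumption 2 makes all markups $m_i$ comparable to $\sqrt{s-r}$. A quadratic identity then shows that the solution is Lipschitz in $\lambda$, so (3) defines a contraction. Against a deviation, the adversary subtracts the equilibrium distortion and rearranges the result into a distribution function. The rearrangement returns to the bidder only a small fraction of what she lost by deviating. For uniqueness, we derive a first-order condition that allows the monotonicity constraint in (1) to bind, and then show that it never binds. The full proof is in Appendices A.1–A.3.

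### 3.2. Expansion in the Radius

Let $b^0$ be the solution of (2) with $\lambda=0$, which is the classical equilibrium system, and let $\beta^0$ be its top bid. In this subsection $m_i,w_i,H_i,\xi_i$ refer to $b^0$, and
$$G_i=d_i\big(w_i/\|w_i\|_{q_i}\big)^{q_i-1}.$$

**Theorem 2.** *Under Assumptions 1 and 2, the linear problem*
$$\sum_{j\ne i}\dot\zeta_j=-\frac{\zeta_i}{\rho_im_i^2}-\frac{G_i}{m_iH_i},\qquad\zeta_1(\beta^0)=\dots=\zeta_n(\beta^0),\qquad\int_r^{\beta^0}\frac{|\zeta|^2}{s-r}\,ds<\infty\tag{4}$$
*has exactly one solution on $(r,\beta^0]$. Uniformly on $I$,*
$$b_i^\delta=b_i^0+\delta\,b_i^1+o(\delta),\qquad\text{where }\ b_i^1=-(\zeta_i/\dot\xi_i)\circ b_i^0\ \text{ and }\ b_i^1(r)=0 .$$

*Suppose in addition that $F_1=\dots=F_n$, while $f_i,p_i,d_i$ remain arbitrary. Put $F_V=F_1^N$, $W(u)=\int_r^uF_V$ and $\bar G=\frac1n\sum_jG_j$. Then $b_i^0=b_0:=u-W/F_V$, and*
$$b_i^1(u)=\frac1{F_V(u)}\int_r^u\bar G\,db_0+\frac N{F_V(u)}\int_u^{\bar u}\Big(\frac{W(u)}{W(v)}\Big)^{N+1}\big(G_i(v)-\bar G(v)\big)\,db_0(v).\tag{5}$$

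The proof is in Appendix A.4.

**Remark 2.** For identical bidders the second term of (5) vanishes, and the first is the function $b_1$ of [14, Theorem 2]. In general, everyone responds to the market's average distortion at lower values. Each bidder then corrects for the difference between her own distortion and that average at higher values.

### 3.3. Exponents Above Two

**Theorem 3.** *Under Assumption 1, suppose that $p_i>2$ and $f_i'(r)>0$ for every $i$. Then for every sufficiently small $\delta>0$ there is no GDRNE.*

The proof is in Appendix A.5.

**Remark 3.** Theorem 3 applies to the homogeneous model of Remark 1. For $p>2$, the expansion of [14] must therefore in general be read as describing an approximate equilibrium. Theorems 1 and 2 justify that reading and bound the error.

## 4. Connections with Existing Literature

The equilibrium concept, the distance, and the homogeneous form of (2)–(3) without truncation are due to [14]. To our knowledge, no later work establishes exact existence or uniqueness for this concept, or treats its heterogeneous version.

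Other models of ambiguity in first-price auctions use different criteria. In Lo [8], the worst case is taken after the bidder learns her value. Gretschko and Mass [4] select among belief–strategy pairs when the mean value is known, and Ma and Riedel [9] characterize the symmetric equilibrium under smooth ambiguity. Pudovikov, Wang and Zha [12] allow heterogeneous maxmin bidders with finitely many values and a separate worst case for each value. They prove existence of approximate equilibria and sharp welfare bounds. Qu et al. [13] solve a robust bid-shading problem for a single bidder.

Without ambiguity, asymmetric auctions were analyzed by Lebrun [6, 7] and Maskin and Riley [10], and we claim nothing new for $\lambda=0$. Our backward shooting follows [6]. Those results do not cover (1), which is not an expected utility and couples the bids at all values.

We also borrow several techniques. Fibich and Gavious [3] use a perturbation around the symmetric auction to approximate weakly asymmetric equilibria, and the derivation of (5) follows that approach. The pairing in Lemma 3 is in the spirit of the Lasry–Lions uniqueness argument [5]. The structure in Lemma 4(a) is that of isotonic regression [1] and Myerson's ironing [11]. Finally, we use the following fact [2]: if $g^*$ is the nondecreasing rearrangement of a bounded function $g$ on $I$, and $y$ is bounded and nondecreasing, then $\|g^*-y\|_p\le\|g-y\|_p$ for $p\geq1$.

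## 5. An Example

**Example 1 (Three bidders with different radii).** Let $\bar u=1$, $0<r<1$, $N=2$, $F_V(u)=u$, $f_i=1$ and $p_i=2$. Then $b_0(u)=(u^2+r^2)/(2u)$. Let $\bar d$ be the mean of the $d_i$, and put
$$M^2=\frac{(1-r)^3(1+3r)}{12},\qquad L(v)=\frac{\log(1-r^2/v^2)}{r^4}+\frac1{r^2v^2}.$$
Formula (5) gives
$$b_i^1(u)=\bar d\;\frac{u^4-r^4-4r^2u^2\log(u/r)}{8Mu^3}+(d_i-\bar d)\,\frac{(u^2-r^2)^3\,(L(1)-L(u))}{4Mu}.$$
When all $d_i=1$, this agrees with [14, Example 1]. Since $L$ is increasing, a bidder with a larger radius bids more at interior values, to first order. At $u=1$, however, every bid rises in proportion to $\bar d$. The homogeneous formula, used with bidder $i$'s own radius, would predict a rise proportional to $d_i$.

## 6. Conclusions and Future Work

For small radii and exponents at most $2$, the heterogeneous GDRNE exists and is unique. Some restriction on the radii is necessary: if $\delta_i\ge(\bar u-r)^{1/p_i}$ for all $i$, then $x=0$ is feasible in (1) and every profile is a GDRNE. Our threshold $\delta_0$ depends on the distributions, the exponents and $n$, and we have not made it explicit. Intermediate radii, a dominant bidder, and equilibria with pooled bids remain to be studied.

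## Appendix A. Proofs of Main Results

Positive constants $c,C$ depend only on $r,\bar u$ and $(F_j,f_j,p_j)_j$, and may change from line to line. The radius $\delta$ is always below a threshold depending on the same data. We write $A\asymp B$ for $cB\le A\le CB$. In particular, $\xi_i\asymp\varphi_i-r$.

Put $t=s-r$ and $\tau=\delta^{\min\{1,\,q_1-1,\dots,\,q_n-1\}}$, so that $\tau\to0$ with $\delta$. If $\lambda_i\le\Lambda\delta$, then on $[0,(\bar u-r)\max f_i]$ the function $\lambda_iE_i$ vanishes at $0$, is at most $C\delta$, and is $C\tau$-Lipschitz.

### Appendix A.1. Proof of Theorem 1, Part 1

**Lemma 1.** *Suppose a profile has a common top bid $\beta$. Suppose that on an interval $(s_0,\beta)$ with $s_0\ge r$, its inverses are $C^1$ and satisfy, for some functions $e_i$,*
$$\dot Z_i=\frac{1-e_i/H_i}{m_i},\qquad 0\le e_i\le C\delta,\qquad m_i\ge\Big(\frac{h_i}{H_i}-C\delta\Big)(\varphi_i-r).\tag{6}$$
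*Then $Z_i\ge c\,\Xi$ on $(s_0,\beta)$ for every $i$.*

*Proof.* Let $\sigma_j=\xi_j\dot Z_j$. By (6) and $m_j\le\varphi_j-r$, we have $\sigma_j\asymp1$, and $\sigma_j\to\rho_j(r)$ uniformly as $\Xi$ and $\delta$ tend to $0$. Since $\dot\Xi\ge\dot Z_j$ for each $j$, we have $Z_i\dot\Xi\ge\sum_{j\ne i}\sigma_j$. Hence $\theta=Z_i/\Xi$ satisfies
$$\frac{d\log\theta}{d\log\Xi}=\frac{\Xi\dot Z_i}{Z_i\dot\Xi}-1\le\frac{\sigma_i}{(1-\theta)\sum_{j\ne i}\sigma_j}-1 .$$
The numbers $\Xi(\beta)$ and $\theta(\beta)\in(0,1)$ are fixed by the data. By Assumption 2, there are constants $\theta_0\in(0,\theta(\beta))$ and $\epsilon_0\in(0,\Xi(\beta))$ such that the right side is nonpositive when $\theta\le\theta_0$ and $\Xi\le\epsilon_0$. It is at most $C$ whenever $\theta\le\theta_0$.

If $\theta(s)<\theta_0$, integrate from $s$ up to the first bid at which $\theta=\theta_0$. This gives $\log(\theta_0/\theta(s))\le C\log(\Xi(\beta)/\epsilon_0)$. $\square$

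**Lemma 2.** *For each $\lambda\in[0,\Lambda\delta]^n$, system (2) has a solution. Every solution satisfies*
$$m_i\ge\tfrac{h_i}2(\varphi_i-r),\qquad m_i\asymp\varphi_i-r\asymp t^{1/2},\qquad\dot\varphi_i\asymp\dot Z_i\asymp t^{-1/2}.$$
*Consequently $b_i'\asymp u-r$ and $X_i'\asymp1$.*

*Proof.* Put $e_i=\lambda_iE_i(w_i)$, $k_i=e_i/(m_iH_i)$ and $A_i=1/m_i-k_i$. The equations in (2) read $\dot Z_i=A_i$, or equivalently
$$\dot\xi_i=\dot\Xi-A_i,\qquad\dot\Xi=\frac1N\sum_jA_j.\tag{7}$$
Extend $F_j$ and $f_j$ as $C^1$ functions slightly beyond $\bar u$. Then (7) is a locally Lipschitz equation for $\xi$ on the open set where $\varphi_j>\max(r,s)$ for all $j$. For $\beta\in(r,\bar u)$, consider the trajectory that starts from $\varphi_j(\beta)=\bar u$ and runs backward, with $s\ge r$.

*Step 1: monotonicity.* Consider a point where all $\dot\xi_j\ge0$ and all $\varphi_j\le\bar u$. There $0\le k_j\le C\tau$, $A_j\asymp1/m_j$ and $c\le A_j\le\dot\Xi$. Taking right derivatives, which exist also at the kink of $E_j$, we have $\dot m_j=\dot\varphi_j-1$ and $|\dot e_j|\le C\tau(1+\dot\varphi_j)$. Thus
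$$\dot A_j=A_j^2(1-\dot\varphi_j)+O\big(\tau A_j(1+\dot\varphi_j)\big).$$
We also have
$$\frac1N\sum_jA_j^2\le\dot\Xi^2,\qquad\dot\Xi^2-A_i^2\le2\dot\Xi\,\dot\xi_i,\qquad\sum_jA_j^2\dot\varphi_j\ge c\,(\min_jA_j)^2\,\dot\Xi .$$
Differentiating (7) and absorbing the $O(\tau)$ terms, we obtain
$$\ddot\xi_i\le-c\,(\min_jA_j)^2\,\dot\Xi+C\,\dot\Xi^2\,\dot\xi_i.\tag{8}$$

At $s=\beta$ we have $\dot\xi_i=1/(N(\bar u-\beta))+O(\tau)\ge c$. Suppose some $\dot\xi_i$ vanishes, and take the largest bid at which this happens. There (8) gives $\ddot\xi_i<0$, although $\dot\xi_i>0$ to the right. This is impossible, so all $\dot\xi_i$ are positive along the trajectory.

*Step 2: shooting.* By (7), $\frac d{ds}(m_iH_i)=H_i\dot\varphi_i-e_i$. If a trajectory is defined on all of $(r,\beta]$, integration from $r$ gives
$$m_iH_i\ge h_i(\varphi_i-r)-C\delta t\ge(h_i-C\delta)(\varphi_i-r).\tag{9}$$
Let $B$ be the set of $\beta$ whose trajectory is defined on $[r,\beta]$, so that all $\varphi_j(r)>r$. This set is open and contains all $\beta$ close to $r$. By (9) at $s=\beta$, we have $\beta^*:=\sup B<\bar u$. Hence $\beta^*\notin B$.

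By continuous dependence on initial data, the trajectory from $\beta^*$ satisfies $m_i\ge c(\varphi_i-r)\ge ct$ wherever it is defined. It therefore extends to $(r,\beta^*]$. Since $\beta^*\notin B$, some bidder $k$ has $\varphi_k(r+)=r$.

Suppose $\varphi_i(r+)>r$ for another bidder $i$. Then $\dot\xi_k\le\dot Z_i=A_i$ is bounded, so $m_k=O(t)$ and $A_k$ is not integrable at $r$. This contradicts the boundedness of $Z_k$. So all $\varphi_i(r+)=r$, and we have a solution.

*Step 3: estimates.* Every solution is one of these trajectories. It satisfies (9), and hence (6) and the first claimed bound. In particular $A_i\asymp1/\xi_i$.

By Lemma 1, at each bid the two largest coordinates $\xi_j,\xi_k$ are at least $c\,\Xi$. For every $i$, therefore,
$$c/\xi_i\le A_i\le\dot\Xi\le A_j+A_k\le C/\Xi .$$
So $\xi_i\asymp\Xi$ and $A_i\asymp\dot\Xi\asymp1/\Xi$. Integration gives $\Xi\asymp t^{1/2}$, and in particular $\beta-r\ge c$.

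It remains to bound $\dot\xi_i$ from below. Inequality (8) now reads $\ddot\xi_i\le-ct^{-3/2}+C\dot\xi_i/t$. For a small constant $c_1>0$, the function $\dot\xi_i-c_1t^{-1/2}$ is positive at $\beta$ and has a negative right derivative at any zero. As in Step 1, it has no zero. $\square$

**Lemma 3.** *Let $b,\tilde b$ solve (2) for $\lambda,\tilde\lambda\in[0,\Lambda\delta]^n$, with top bids $\beta\le\tilde\beta$. Put $\eta=\xi-\tilde\xi$ and $\Delta=|\lambda-\tilde\lambda|$. Then*
$$(\tilde\beta-\beta)^2+\int_r^\beta\frac{|\eta|^2}t\,ds\le C\Delta^2,\qquad|b_i(u)-\tilde b_i(u)|\le C(u-r)\Delta .$$

*Proof.* We have $|e_i-\tilde e_i|\le C(\tau|\eta|+\Delta)$. Lemma 2 gives $\tilde e_i\le C\tau t^{1/2}$ and $|(m_iH_i)^{-1}-(\tilde m_i\tilde H_i)^{-1}|\le C|\eta|/t$. Hence
$$A_i-\tilde A_i=-\frac{\varphi_i-\tilde\varphi_i}{m_i\tilde m_i}+O\Big(\frac{\tau|\eta|+\Delta}{t^{1/2}}\Big).\tag{10}$$
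Let $Q=\sum_{i<j}\eta_i\eta_j$. Since $\eta_i(\varphi_i-\tilde\varphi_i)\asymp\eta_i^2$, Young's inequality gives
$$\dot Q=\sum_i\eta_i\sum_{j\ne i}\dot\eta_j=\sum_i\eta_i(A_i-\tilde A_i)\le-c\,\frac{|\eta|^2}t+C\Delta^2 .$$
Now $Q(r)=0$. At the other end, $\eta_i(\beta)=\tilde\xi_i(\tilde\beta)-\tilde\xi_i(\beta)\ge c(\tilde\beta-\beta)$ for every $i$, so $Q(\beta)\ge c(\tilde\beta-\beta)^2$. Integrating proves the first estimate.

By (7) and (10), $\frac d{ds}|\eta|^2\le C|\eta|^2/t+C\Delta^2$, so $|\eta|\le C\Delta$. For $s=b_i(u)$, Lemma 2 then gives
$$|\tilde b_i(u)-b_i(u)|=|\tilde b_i(\varphi_i(s))-\tilde b_i(\tilde\varphi_i(s))|\le Ct^{1/2}\Delta\le C(u-r)\Delta.\qquad\square$$

By Lemmas 2 and 3, each $\lambda\in[0,\Lambda\delta]^n$ has a unique solution, and this solution has $\int w_i\ge\pi_i$. The right side of (3) therefore maps $[0,\Lambda\delta]^n$ into itself. It is $C\delta$-Lipschitz by Lemma 3, so it has a unique fixed point. This proves Part 1.

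### Appendix A.2. Proof of Theorem 1, Part 2

Fix a bidder, drop her index, and write $b$ for her policy in $b^\delta$. The function $e=\lambda E(w)$ is $C\tau$-Lipschitz in $u$. By (3) it satisfies $\|e\|_p\le\delta_i$, and (2) says that $mX'=(X-e)b'$.

Given a policy $a$, put $z=\varphi\circ a$ and $\hat a=\min(a,\beta)=b\circ z$. Then $H\circ a=X\circ z$. Let $g=X\circ z-e$, which takes values in $[h/2,1]$, and let $g^*$ be its nondecreasing rearrangement. By the fact from [2] stated in Section 4, $\|g^*-X\circ z\|_p\le\delta_i$. So $g^*$ is feasible in (1), and
$$R(a)\le\int w^{\hat a}g+\int w^{\hat a}(g^*-g)-c\int(a-\hat a).\tag{11}$$

*The first term.* For fixed $u$,
$$\partial_v\big[(u-b(v))(X(v)-e(u))\big]=(u-v)X'(v)+\big(e(u)-e(v)\big)b'(v).$$
Here $X'\ge c$, while the last summand is $O(\tau|u-v|)$. Integrate from $v=u$ to $v=z(u)$, and then against $f(u)\,du$. This gives
$$\int w^{\hat a}g\le\int w(X-e)-c\|z-\mathrm{id}\|_2^2.\tag{12}$$

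*The second term.* The function $D(u)=\int_r^u(g-g^*)$ is nonnegative and vanishes at both ends of $I$. Since $\hat a$ is nondecreasing and bounded, $dw^{\hat a}\le C\,du$. Hence
$$\int w^{\hat a}(g^*-g)=\int D\,dw^{\hat a}\le C\int D=C\int u\,(g^*-g)=C\iint_{u<v}\big(g(u)-g(v)\big)_+ .$$
The last equality follows by subtracting the identities
$$\iint_{u<v}|g(v)-g(u)|=\int(2u-r-\bar u)\,g^*,\qquad\iint_{u<v}\big(g(v)-g(u)\big)=\int(2u-r-\bar u)\,g .$$

Suppose $u<v$ and $g(u)>g(v)$. Then
$$0\le X(z(v))-X(z(u))<e(v)-e(u)\le C\tau(v-u).$$
Thus $g(u)-g(v)\le C\tau(v-u)$, and $z(v)-z(u)\le(v-u)/2$ because $X'\ge c$. The latter forces $v-u\le4\max\{|z(u)-u|,|z(v)-v|\}$. Integrating over such pairs gives
$$\int w^{\hat a}(g^*-g)\le C\tau\|z-\mathrm{id}\|_2^2.\tag{13}$$

Since $b$ is Lipschitz and $\tau$ is small, (11)–(13) give
$$R(a)\le\int w(X-e)-c\|\min(a,\bar u)-b\|_2^2 .$$
By Hölder's inequality and (3),
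$$R(b)\ge\int wX-\delta_i\|w\|_q=\int w(X-e)-\lambda\int w\big(w^{q-1}-E(w)\big).$$
The last term vanishes if $p\le2$. If $p>2$, its size is at most $\lambda\int_{\{w<\delta\}}w^q\le C\delta^{q+2}$, because $w\ge c(u-r)$. This proves Part 2.

### Appendix A.3. Proof of Theorem 1, Part 3

Existence follows from Part 2. For uniqueness we need a lower bound on the profit from a deviation.

Call a bounded function $\nu$ *admissible* if $\int_u^{\bar u}\nu\ge0$ for all $u\in I$. Then $\int\nu x\ge0$ for all $x\in\mathcal K$, and Hölder's inequality gives
$$R_i(a)\ge\int(w_i^a-\nu)\,H_i\circ a-\delta_i\|w_i^a-\nu\|_{q_i}.\tag{14}$$
The right side is continuous under bounded a.e. convergence of $a$. At a GDRNE it is therefore at most $R_i(b_i)$ for every bounded nondecreasing $a\ge r$.

The next lemma uses only Assumption 1 and holds for all exponents.

**Lemma 4.** *Fix a GDRNE and a bidder $i$, and drop her index. Problem (1) with $a=b$ has a continuous minimizer $x$, and there is a continuous $\mu\ge0$ such that*
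$$e:=X-x=\lambda\mu^{q-1}\le C\delta,\qquad\lambda=\delta_i\|\mu\|_q^{1-q}\in(0,\Lambda\delta].$$
*The function $\Gamma(u)=\int_u^{\bar u}(w-\mu)$ is nonnegative and vanishes at $r$, and (14) is an equality for $a=b$ and $\nu=w-\mu$. Call the components of $\{\Gamma>0\}$ ironed intervals. Then:*

*(a) At points of $(r,\bar u)$ outside the ironed intervals, $\mu=w$. On an ironed interval $(u_1,u_2)$, $x$ is constant, $\mu$ is nondecreasing, and $w(u_1)\le\mu\le w(u_2)$.*

*(b) As measures, $\mu\,dX=fx\,db$.*

*(c) For all $u$, $|m(u)X(u)-\int_r^uX|\le C\delta$. Outside the ironed intervals, $m\ge(h/X-C\delta)(u-r)$.*

*(d) For all $u$, $c(u-r)\le\mu(u)\le C$.*

*Proof.* Taking $a\equiv r$ and $\nu=0$ in (14) shows that $R(b)\ge2\pi_i-C\delta\ge\pi_i$.

Let $x$ be a minimizer, taken right-continuous and continuous at $\bar u$. Since $X$ is strictly feasible, there is a Lagrange multiplier $\kappa\ge0$ such that $x$ minimizes $\int\big(wx+\frac\kappa p|X-x|^p\big)$ over $\mathcal K$. If $\kappa=0$, then $R(b)=0$, which is false. So $\kappa>0$, and $\|X-x\|_p=\delta_i$ by complementary slackness.

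Replacing a function by its minimum with $X$ lowers this Lagrangian. Hence $x\le X$, and $x$ is a minimizer over all bounded nonnegative nondecreasing functions. Put $\mu=\kappa e^{p-1}$ and $\lambda=\kappa^{1-q}$. Then $e=\lambda\mu^{q-1}$ and $\delta_i=\lambda\|\mu\|_q^{q-1}$.

Variations in the directions $\mathbb 1_{[u,\bar u]}$ and $\pm x$ give
$$\Gamma\ge0,\qquad0=\int(w-\mu)x=x(r)\Gamma(r)+\int\Gamma\,dx.\tag{15}$$
So $R(b)=\int\mu x=\int\mu X-\delta_i\|\mu\|_q$, which is the claimed equality in (14). Also $\int\mu\ge R(b)\ge\pi_i$, so $\lambda\le\Lambda\delta$.

(a) An interior zero $u$ of $\Gamma$ is a minimum, so $\mu(u-)\le w(u)\le\mu(u+)$. Since $\mu$ can only jump downward, $\mu$ and $x$ are continuous at $u$, and $\mu(u)=w(u)$.

On a component $(u_1,u_2)$ of $\{\Gamma>0\}\cap(r,\bar u)$, $x$ is constant by (15), so $\mu$ is nondecreasing. Since $\Gamma(u_2)=0$, we have $\mu(u_2)\le w(u_2)$. Hence $\mu\le C$, $e\le C\delta$ and $x\ge h/2$ on $I$. Now (15) gives $\Gamma(r)=0$. Thus $\Gamma(u_1)=0$ in every case, and so $\mu(u_1)\ge w(u_1)$.

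(b) Let $\chi\in C_c^\infty(r,\bar u)$ and $\psi=\mathrm{id}+\epsilon\chi$, with $|\epsilon|$ small. Apply (14) to $a=b\circ\psi^{-1}$ and to the admissible $\nu$ defined by $(\nu\circ\psi)\psi'=w-\mu$. After a change of variables, the right side of (14) equals
$$\int\mu_\epsilon X-\delta_i\Big(\int|\mu_\epsilon|^q(\psi')^{1-q}\Big)^{1/q},\qquad\mu_\epsilon=(\psi-b)(f\circ\psi)\psi'-w+\mu .$$
This is maximal at $\epsilon=0$. Differentiating there gives
$$\int\Big[\chi\,(f+mf')\,x+\chi'\Big(wx+\frac{\mu e}p\Big)\Big]=0,\qquad\text{that is,}\qquad d\Big(wx+\frac{\mu e}p\Big)=(f+mf')\,x\,du .$$
The functions $w,x,e$ are continuous and of bounded variation. We have $dw=(f+mf')\,du-f\,db$ and $d(\mu e/p)=d(\kappa e^p/p)=\mu\,de$. Also $w\,dx=\mu\,dx$ by (a). Substituting these gives (b).

(c) By (a) and (b), $d(mx)=x\,du-d(\mu e)/(pf)$. Integrate by parts, using $e\le C\delta$ and $m\le u-r$. This gives
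$$\Big|m(u)X(u)-\int_r^uX\Big|\le C\delta\Big(u-r+\sup_{[r,u]}\mu\Big).$$
The first claim follows. If $u>r$ lies in no ironed interval, then $\sup_{[r,u]}\mu\le\sup_{[r,u]}w\le C(u-r)$ by (a). Since $X\ge h$, the second claim follows.

(d) The upper bound was proved in (a). Outside the ironed intervals, the lower bound follows from (a) and (c). Let $u$ lie in an ironed interval $(u_1,u_2)$. By (b), $b(u)-b(u_1)=\int_{u_1}^u\mu\,de/(fx)\le C\delta\mu(u)$. Since $\mu$ is nondecreasing there and $\Gamma(u)\ge\Gamma(u_1)$,
$$\mu(u)\ge\frac1{u-u_1}\int_{u_1}^uw\ge(\min f)\Big(m(u_1)+\frac{u-u_1}2-C\delta\mu(u)\Big).$$
Finally $m(u_1)\ge c(u_1-r)$ by (c), which proves (d). $\square$

Now let $b$ be any GDRNE, with all $p_i\le2$, and put $\beta=\max_j\beta_j$. Lemma 4(c) gives $\beta<\bar u$. By Lemma 4(b) and (d), $Z_i$ is $C^1$ on $(r,\beta_i]$, and there
$$\dot Z_i=\frac{f_ix_i}{\mu_iX_i}\asymp\frac1{\mu_i},\qquad c\le\dot Z_i\le\frac C{\xi_i}.\tag{16}$$
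In particular $H_i$ is strictly increasing up to $\beta_i$, so at least two bidders have top bid $\beta$. The increments of $\xi_i$ are at most those of $Z_k$ for $k\ne i$. Hence every $\xi_i$ is locally Lipschitz on $(r,\beta]$, with $\dot\xi_i\le\dot Z_k$ a.e.

*Step 1: there is a constant $c_0>0$ with $\beta_k\ge r+2c_0$ for all $k$.* Let $k$ have the smallest top bid, and let $j\ne k$ have $\beta_j=\beta$. Put $v=\varphi_j(\beta_k)$ and $V=(\bar u-\beta_k)H_k(\beta_k)$. By Lemma 4(c), $V\ge c$ and
$$\frac V{F_j(v)}=(\bar u-v)X_j(v)+m_j(v)X_j(v)\le\int X_j+C\delta\le\bar u-\beta+C\delta .$$
Let bidder $k$ bid $\beta$ on $[\bar u-\sqrt\delta,\bar u]$ and keep her other bids. From (14) with $\nu=0$, and from $R_k(b_k)\le\int w_kX_k$, we get
$$\int_{\bar u-\sqrt\delta}^{\bar u}\big(u-\beta-m_kX_k\big)f_k\le C\delta .$$
Since $m_kX_k\le V+C\delta$ by Lemma 4(c), this gives $\bar u-\beta\le V+C\sqrt\delta$. Hence $F_j(v)\ge1-C\sqrt\delta$, and so $\xi_j\xi_k\ge c$ at $\beta_k$.

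On $(r,\beta_k)$, (16) gives $\frac d{ds}(\xi_j\xi_k)\le\xi_j\dot Z_j+\xi_k\dot Z_k\le C$ a.e. The claim follows.

*Step 2: fix $\gamma>0$. If $\delta$ is small in terms of $\gamma$, no ironed interval $(u_1,u_2)$ of a bidder $i$ satisfies $Z_i(b_i(u_2))\ge\gamma(u_2-r)$.* Suppose one does, and put $\ell=u_2-r$. Since $q_i\ge2$ and $dw_i\le C\,du$, Lemma 4(a) gives
$$X_i(u_2)-X_i(u_1)\le\lambda_i\big(w_i(u_2)^{q_i-1}-w_i(u_1)^{q_i-1}\big)\le C\delta(u_2-u_1).\tag{17}$$
So $Z_i(s)\ge\gamma\ell/2$ for all $s\in(b_i(u_1),b_i(u_2))$.

For each such $s$, some $k\ne i$ has $\beta_k>s$ and $\xi_k(s)\ge c_\gamma\ell$, where $c_\gamma>0$ depends also on $\gamma$. Indeed, if $s<r+2c_0$, take the rival with the largest $\xi_k(s)$. Otherwise take a rival with $\beta_k=\beta$ and use $\varphi_k(s)\ge s$.

By (16), $\dot\xi_i\le C/(c_\gamma\ell)$ a.e. on this range. Also $\dot Z_i\ge c/\ell$, because $\mu_i\le w_i(u_2)\le C\ell$. Thus $\dot Z_i\ge c\,c_\gamma\dot\xi_i$, and integration gives $X_i(u_2)-X_i(u_1)\ge c\,c_\gamma(u_2-u_1)$. This contradicts (17).

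*Step 3: all top bids equal $\beta$.* By (16), $Z_i(s)\ge c(s-r)$ for $s\le\beta_i$. So by Step 2, all bids made on ironed intervals are below $r+c_0$. In particular, $\mu_k=w_k$ near $\bar u$ for every $k$.

Suppose $\beta_k<s<\beta$. Let bidder $k$ bid $s$ on $[\bar u-\epsilon,\bar u]$, and apply (14) with $\nu=w_k-\mu_k$. For small $\epsilon$ the norm in (14) does not increase, so the integral cannot increase either. Letting $\epsilon\to0$ gives
$$(\bar u-s)H_k(s)\le(\bar u-\beta_k)H_k(\beta_k).$$
On the other hand, let $S=\{j:\beta_j>\beta_k\}$, so that $2\le|S|<n$. Just above $\beta_k$, (16) gives
$$\dot Z_k=\frac1{|S|-1}\sum_{j\in S}\dot Z_j\ge\frac{|S|}{|S|-1}\cdot\frac{1-C\delta}{\bar u-s}>\frac1{\bar u-s}.$$
So $(\bar u-s)H_k(s)$ is strictly increasing there, a contradiction.

*Step 4: there are no ironed intervals.* Otherwise, let $s_0\in(r,r+c_0]$ be the supremum of all bids made on ironed intervals, over all bidders. On $(r,\beta]$ all $Z_i$ are $C^1$, and hence so are all $\xi_i$. On $(s_0,\beta)$, conditions (6) hold by (16) and Lemma 4.

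By Lemma 1 and continuity, $Z_i\ge c(\varphi_i-r)$ for every $i$ in a neighborhood of $s_0$, with $c$ depending only on the data. Some ironed interval has its upper bid in this neighborhood. This contradicts Step 2.

Thus $\mu_i=w_i$ for every $i$. By (16) and Lemma 4, $b$ solves (2)–(3) with $\lambda\in[0,\Lambda\delta]^n$. Part 1 gives $b=b^\delta$. $\square$

### Appendix A.4. Proof of Theorem 2

*Uniqueness in (4).* Let $\zeta$ be the difference of two solutions, and let $Q=\sum_{i<j}\zeta_i\zeta_j$. Then $\dot Q=-\sum_i\zeta_i^2/(\rho_im_i^2)$ and $Q(\beta^0)\ge0$. The integral condition forces $Q\to0$ along some sequence $s\downarrow r$. Hence $\zeta=0$.

*Existence and the expansion.* By Lemma 3, $(\beta^\delta-\beta^0)/\delta$ is bounded, where $\beta^\delta$ is the top bid of $b^\delta$. Consider any sequence $\delta\to0$ along which it converges, say to $\gamma$. By (3) and Lemma 3, $\lambda_i/\delta\to d_i\|w_i\|_{q_i}^{1-q_i}$, with $w_i$ taken at $b^0$.

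Continue the trajectories of (7) slightly beyond their top bids. Since $\xi_i^\delta(\beta^\delta)=\xi_i^0(\beta^0)$ and $\dot\xi_i^0(\beta^0)=1/(N(\bar u-\beta^0))$, we have
$$\frac{\xi_i^\delta(\beta^0)-\xi_i^0(\beta^0)}\delta\to-\frac\gamma{N(\bar u-\beta^0)}\qquad\text{for every }i.$$
Away from $s=r$, the truncation in $E_i$ is inactive for small $\delta$, and (7) is $C^1$ in $(s,\xi,\lambda)$. By differentiable dependence on data, $(\xi^\delta-\xi^0)/\delta$ converges locally uniformly to a solution $\zeta$ of the linearized equation, which is the equation in (4). Lemma 3 and Fatou's lemma give the integral condition.

By uniqueness, the limit does not depend on the sequence. Inverting $\xi_i^\delta$ gives the expansion of $b_i^\delta$ locally uniformly on $(r,\bar u]$. The bound $|b_i^\delta-b_i^0|\le C\delta(u-r)$ from Lemma 3 makes it uniform on $I$.

*The closed form.* Let all $F_j$ be equal. The symmetric profile $b_0=u-W/F_V$ solves (2) with $\lambda=0$. Along it, $m=W/F_V$, $b_0'=N\rho m$ and $\dot\xi_i=1/(Nm)$. So $\zeta_i=-b_i^1/(Nm)$, and (4) becomes
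$$-\frac1N\Big(\sum_{j\ne i}\frac{b_j^1}m\Big)'=\frac{b_i^1}{m^2}-\frac{G_i\,b_0'}W .$$
Put $\bar b=\frac1n\sum_jb_j^1$ and $D_i=(b_i^1-\bar b)/m$. Averaging over $i$, and then subtracting the average, gives
$$(F_V\bar b)'=\bar G\,b_0',\qquad(W^{-N}D_i)'=-NW^{-N-1}(G_i-\bar G)\,b_0' .$$
We have $\bar b(r+)=0$, and $D_i(\bar u)=0$ by the terminal condition in (4). Integrating both equations yields (5). $\square$

### Appendix A.5. Proof of Theorem 3

Suppose a GDRNE exists, and use the notation of Lemma 4 and its proof. We first show that a bidder's density $f$ cannot be strictly increasing on a nondegenerate compact interval $J$ inside one of her ironed intervals.

Suppose it is, and let $x_0>0$ be the value of $x$ on $J$. Put $\Phi(s)=\frac\kappa p(H(s)-x_0)^p$ on $b(J)$. By Lemma 4(b) and (d), $\dot\Phi(b(u))=x_0f(u)$. So $\Phi$ is strictly convex.

Take nonzero smooth functions $\chi_1,\chi_2\ge0$ with disjoint supports in the interior of $J$. For small $\epsilon_1,\epsilon_2\geq0$, set
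$$a=b\circ(\mathrm{id}+\epsilon_1\chi_1-\epsilon_2\chi_2),\qquad\nu^a=w^a-\kappa(H\circ a-x)^{p-1}.$$
The integral $\int(\nu^a-\nu^b)$ is continuous, strictly decreasing in $\epsilon_1$, and strictly increasing in $\epsilon_2$. It therefore vanishes for some arbitrarily small $\epsilon_1,\epsilon_2>0$. For such a choice, $\nu^a$ is admissible because $\min_J\Gamma>0$. Also $\int\nu^ax=0$, by (15) and because $x$ is constant on $J$.

For any $\tilde x$ feasible in (1) for the policy $a$, convexity gives
$$\int w^a\tilde x\ge\int w^a\tilde x+\frac\kappa p\big(\|H\circ a-\tilde x\|_p^p-\delta_i^p\big)\ge\int w^ax+\frac\kappa p\big(\|H\circ a-x\|_p^p-\delta_i^p\big)+\int\nu^a(\tilde x-x).$$
The last integral is nonnegative, and $\delta_i=\|X-x\|_p$. Hence
$$R(a)-R(b)\ge\int_J\big[\Phi(a)-\Phi(b)-\dot\Phi(b)(a-b)\big]>0,$$
which contradicts equilibrium.

Since $f_i'(r)>0$, it follows that some neighborhood of $r$ meets no ironed interval of any bidder. There $x_i=X_i-\lambda_iw_i^{q_i-1}$, so $x_i(r)=h_i$. Monotonicity of $x_i$ and Lemma 4(d) then give
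$$Z_i\ge c\,\lambda_i\,\xi_i^{\,q_i-1}\qquad\text{for every }i\text{ and all }s\text{ close to }r.$$
But the bidder with the largest $\xi_i(s)$ has $Z_i\le N\xi_i$. Since every $\lambda_i>0$ and every $q_i-1<1$, the two inequalities are incompatible as $s\downarrow r$. $\square$
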